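\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Iteration Complexity of Decentralized Langevin Sampling\\ Is Exponential in the F\o lner Number of a Transitive Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents hold independent data and the likelihood is non-convex, the centralized unadjusted Langevin algorithm can need $e^{\Omega(n)}$ iterations to sample the posterior. We determine which vertex-transitive networks allow its decentralized version to do better. Up to constant factors and an additive $\log n$, the logarithm of the iteration complexity is the size of the smallest group of agents that keeps nearly all of its links inside the group. The upper bound holds at every agent, in total variation, and does not involve the log-Sobolev constant of the posterior. The lower bound allows arbitrary time variation of both step-sizes. The complexity is polynomial on rings and tori, stretched exponential on hypercubes, and exponential on expanders and complete graphs. Among vertex-transitive networks of bounded degree, it is subexponential for all regular models exactly when the spectral gap tends to zero.
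\end{abstract}

\section{Introduction}

Bayesian learning requires samples from a posterior distribution, and the unadjusted Langevin algorithm (ULA) is a standard way to obtain them. ULA converges quickly when the target satisfies a log-Sobolev inequality (LSI) with a good constant \cite{VW}. For a non-convex model this condition deteriorates as data accumulate. One spurious local minimum of the population risk creates an energy barrier proportional to the sample size, and the LSI constant becomes exponentially small.

Parayil, Bai, George and Gurram \cite{PBGG} studied a decentralized ULA (D-ULA) for non-convex models, in which each agent takes a noisy gradient step on its own data and moves toward its neighbors. In their experiments on a ring, D-ULA converged faster than centralized ULA (C-ULA), and it improved as agents were added. Their bound assumes an LSI. Its gain in $n$ comes from a smaller step-size, which also slows its exponential terms. This leaves open whether a network can really sample faster than C-ULA, and if so, which networks can.

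\textbf{Related Work: }Decentralized Langevin methods are analyzed in \cite{PBGG,Kun,GGHZ,KK,DIG}. The guarantees known to us assume convexity or an isoperimetric inequality, or are asymptotic. None is polynomial in $n$ in the presence of a spurious minimum. In these analyses disagreement between agents is an error term, which a larger spectral gap reduces. For decentralized SGD, \cite{VHJ,TKS} replace the gap by finer spectral information, and \cite{Zhu} shows that disagreement smooths the loss. Distributed annealing \cite{SKPM} reaches global minima asymptotically by varying the temperature.

The closest results in spirit concern two-state spin systems. Local interaction speeds up the selection of an equilibrium in coordination games \cite{Ell,MS}. Cut-width controls the mixing of Ising dynamics \cite{BKMP}, and these dynamics are metastable on random regular graphs \cite{CHK}. In those works the interacting system is itself the object of study. Here the target is a fixed posterior on $\R^d$, the agents have different potentials, and the user may vary the interaction strength over time.

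\textbf{Contribution: }We leave the update rule of \cite{PBGG} unchanged and choose only its step-sizes.
\begin{itemize}
\item If deleting a small fraction of the links breaks the network into pieces of size $K$, then every agent samples the posterior after $e^{O(K)}+\mathrm{poly}(n)$ iterations (Theorems~\ref{t1} and~\ref{t2}). On a ring $K$ is constant. C-ULA needs $e^{\Omega(n)}$ iterations to leave a spurious minimum (Theorem~\ref{t3}).
\item If every set of fewer than $\Phi$ agents has a fixed fraction of its links leaving it, then on an explicit model every admissible schedule needs $e^{\Omega(\Phi)}/n$ iterations (Theorem~\ref{t4}).
\item The two bounds match on all vertex-transitive networks, of any degree (Corollary~\ref{cor}).
\end{itemize}
The reason for this behavior is that a nearly isolated group of $K$ agents can change basin by itself, over a barrier of order $K$. On an expander, only a group of linear size can do so.

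\textbf{Notation: }The Euclidean norm is $|\cdot|$ and $B(x,r)$ is a closed ball. The graph $\G$ has $n\ge2$ vertices, maximum degree $\Delta$ and Laplacian $\Lap$, whose second smallest eigenvalue is $\lambda_2$. We put $\lambda=\lambda_2/\Delta$. For connected graphs $\lambda_2\geq n^{-2}$, so $\lambda\ge n^{-3}$. For a vertex set $S$, $\partial S$ is the set of edges leaving $S$ and $\one_S$ is its indicator. A matrix of order $n$ acts on $\w=(w_1,\dots,w_n)\in(\R^d)^n$ through its Kronecker product with $I_d$, and $\bar w=\frac1n\sum_iw_i$. We write $\FI(\nu|\pi)=\E_\nu|\nabla\log(\nu/\pi)|^2$, so that an LSI with constant $\rho$ reads $\KL\le\FI/(2\rho)$. Inside $\TV$, a random vector stands for its law given the data.

\section{Problem formulation}

Agent $i$ holds a data set $X_i$, which may be a single observation. The $X_i$ are independent copies of $X$, and the model need not be well specified. For $w\in\R^d$ let $\ell(w,x)=-\log p(x|w)$, and let the prior be proportional to $e^{-U_0}$. We subtract constants so that $\ell(0,x)=U_0(0)=0$. The local potentials, the global posterior and the population risk are
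\[
U_i=\ell(\cdot,X_i)+\tfrac1nU_0,\qquad p^*\propto\exp\Big(-\sum_{i=1}^nU_i\Big),\qquad F=\E\,\ell(\cdot,X).
\]
The model is fixed and $n$ grows. Every agent should end with a sample whose law is close to $p^*$.

\section{Decentralized unadjusted Langevin algorithm}

Write $h_k=n\alpha_k$, where $\alpha_k$ is the gradient step-size of \cite{PBGG}. Then D-ULA is
\begin{equation}\label{dula}
w_i(k+1)=w_i(k)-\beta_k\sum_{j\sim i}\big(w_i(k)-w_j(k)\big)-h_k\nabla U_i(w_i(k))+\sqrt{2h_k}\,\xi_i(k),
\end{equation}
with independent standard Gaussian vectors $\xi_i(k)$. With $f=\frac1n\sum_iU_i$, C-ULA is
\begin{equation}\label{cula}
x_{k+1}=x_k-h_k\nabla f(x_k)+\sqrt{2h_k/n}\,\xi_k .
\end{equation}
The agents start at arbitrary points of a fixed ball $B(0,R_0)$. A deterministic schedule $(h_k,\beta_k)$ is \emph{admissible} if $0<h_k\le\frac14$ and $0\le\beta_k\le\frac1{4\Delta}$. It need not be monotone.

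For constant step-sizes put $J=\Delta\beta/h$. Then \eqref{dula} is ULA with step $h$ for the measure $\Pi\propto e^{-\En}$, where
\begin{equation}\label{energy}
\En(\w)=\sum_iU_i(w_i)+\frac J2D(\w),\qquad D(\w)=\frac1\Delta\sum_{\text{edges }\{i,j\}}|w_i-w_j|^2 .
\end{equation}
Our upper bound uses a \emph{two-stage schedule}. The first stage runs $N_1$ iterations at a moderate coupling $J$, at which distant agents are free to disagree. The second runs $N_2$ iterations with $\beta=\frac1{4\Delta}$ and a polynomially small $h$.

\section{Main Results}

\begin{assumption}\label{a1}
There are constants $0<m\le L$ and $B$ such that the following holds almost surely. The functions $\ell(\cdot,X)$ and $U_0$ are $C^2$. Their Hessians, and their gradients at the origin, have norm at most $L$. The function $U_0$ is convex, and $\ell(\cdot,X)$ is within $B$ in supremum norm of an $m$-strongly convex function.
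\end{assumption}

\begin{assumption}\label{a2}
The graph is connected, and $\Delta$ is at most $\Lambda$ times its minimum degree.
\end{assumption}

\begin{assumption}\label{a3}
$F$ has a unique global minimizer $w^*$, $\nabla^2F(w^*)\succ0$, and $\nabla^2\ell(\cdot,X)$ is almost surely $L$-Lipschitz.
\end{assumption}

A model is \emph{regular} if it satisfies Assumptions~\ref{a1} and~\ref{a3}. It may have any number of spurious local minima. Assumption~\ref{a2} covers all connected regular graphs and all connected graphs of bounded degree. Unless stated otherwise, the positive constants $c,C,h_0,n_0$ depend only on the model (including $d$), $\Lambda$ and $R_0$. The values of $c$ and $C$ may change from line to line.

\subsection{Fragmentation and F\o lner numbers}

Let $0<\eta<1$. The \emph{fragmentation number} $K_\G(\eta)$ is the least $K$ such that deleting at most $\eta\Delta n$ edges leaves components with at most $K$ vertices. The \emph{F\o lner number} is
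\[
\Phi_\G(\eta)=\min\big\{|S|:\ S\neq\emptyset,\ |\partial S|\le\eta\Delta|S|\big\}.
\]
A family of graphs is \emph{hyperfinite} if $K_\G(\eta)$ is bounded on it for every $\eta$.

\subsection{Upper bounds}

The first result describes the first stage. It does not require a unique minimizer.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\gamma>0$ there are $J_\gamma\ge1$, $n_\gamma$ and $c_\gamma>0$ such that for $n\ge n_\gamma$ the following holds with probability at least $1-e^{-c_\gamma n}$ over the data. For all admissible constant step-sizes with $h\le h_0$ and $J\ge J_\gamma$, all $\eta$ and all $k\ge1$,
\begin{equation}\label{main1}
\frac1n\sum_i\E F(w_i(k))-\min F\le\gamma+C\Big[J\eta+\frac{J^3h}{\rho}+\Big(J+\log\frac1h\Big)e^{-\rho h(k-1)}\Big],
\end{equation}
where $\rho=m\,e^{-2BK_\G(\eta)}$ and the expectation is over the injected noise.
\end{theorem}

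The proof is in Section~\ref{p1}. Take $J=J_\gamma$, $\eta$ a small multiple of $\gamma/J$, and $h$ a small multiple of $\rho$. Then the right side of \eqref{main1} is at most $4\gamma$ once $k\geq\exp(C_\gamma K_\G(\eta))$. The second stage turns this into a posterior sample.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold.

(a) For every $\epsilon\in(0,1)$ there are positive constants $\eta,c_\epsilon,C_\epsilon,n_\epsilon$, independent of the graph, such that for $n\ge n_\epsilon$ an admissible two-stage schedule with
\[
N_1\le\exp\big(C_\epsilon K_\G(\eta)\big),\qquad N_2\le\frac{Cn^2}{\lambda^2\epsilon^2}\log^2\frac n\epsilon
\]
achieves $\max_i\TV\big(w_i(N_1+N_2),p^*\big)\le\epsilon$ with probability at least $1-e^{-c_\epsilon n}$ over the data.

(b) On a hyperfinite family, the first-stage parameters $h,J,N_1$ can be chosen independently of $n$ and $\epsilon$. The conclusion then holds for all $n\ge n_0$ and $\epsilon\ge e^{-cn}$, with probability at least $1-e^{-cn}$. Here $c$ and $n_0$ also depend on the family.
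\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{t3}
Suppose that the risk of a regular model has a local minimizer $w^\circ\ne w^*$ with $\nabla^2F(w^\circ)\succ0$. There is $r>0$ such that for $n\ge n_0$, with probability at least $1-e^{-cn}$ over the data, C-ULA started in $B(w^\circ,r)$ with any step-sizes $h_k\le\frac1{2L}$ satisfies $\TV(x_k,p^*)\ge1-(k+1)e^{-cn}$ for all $k$.
\end{theorem}

This is the familiar metastability of Langevin dynamics, included for comparison. Theorems~\ref{t2} and~\ref{t3} are proved in Section~\ref{p2}. The next result, proved in Section~\ref{p4}, shows that expansion forces the same behavior on D-ULA.

\begin{theorem}\label{t4}
There is an absolute constant $c_0>0$ with the following property. For every $\eta\in(0,1)$ there are a regular, well-specified model and an $n_0$ such that on every connected graph with $n\ge n_0$ vertices, D-ULA started at the origin with any admissible schedule satisfies
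\[
\min_i\TV(w_i(k),p^*)\ge0.9-3kn\,e^{-c_0\Phi_\G(\eta)}\qquad\text{for all }k .
\]
\end{theorem}

For a given model, let $N^*(\G)$ be the least $k$ for which some admissible schedule, started at the origin, achieves $\max_i\TV(w_i(k),p^*)\le\frac12$ with probability at least $\frac12$ over the data.

\begin{corollary}\label{cor}
Let $\G$ run through a sequence of connected vertex-transitive graphs with $n\to\infty$. For every regular model there is $\eta$ such that, for large $n$,
\[
\log N^*(\G)\le C\big(\Phi_\G(\eta)+\log n\big).
\]
For every $\eta$ there is a regular model such that, for large $n$,
\[
\log N^*(\G)\ge c_0\Phi_\G(\eta)-\log(8n).
\]
In particular:
\begin{enumerate}
\item[(i)] $N^*$ is polynomial in $n$ for every regular model if and only if $\Phi_\G(\eta)=O(\log n)$ for every $\eta$.
\item[(ii)] $N^*=e^{o(n)}$ for every regular model if and only if $\Phi_\G(\eta)=o(n)$ for every $\eta$.
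\item[(iii)] If the degrees are bounded, the condition in (ii) is equivalent to $\lambda_2\to0$.
\end{enumerate}
\end{corollary}

The proof is in Section~\ref{p5}.

\begin{remark}
These results concern the dependence on $n$. The constants can be exponentially large in the model parameters, as one expects for global non-convex optimization. The dimension in Theorem~\ref{t4} is a large constant depending on $\eta$. The lower bounds concern \eqref{dula} and \eqref{cula}, whose noise level is fixed by the posterior. They do not apply to methods that raise the temperature.
\end{remark}

\section{Examples}

\textbf{A model.} Fit the mixture $\frac23\mathcal N(w,1)+\frac13\mathcal N(-w,1)$, with a Gaussian prior, to data equal to $x_0$ or $-x_0$ with probabilities $\frac23$ and $\frac13$. The loss is $w^2/2$ plus a Lipschitz function, and smoothing that function with a wide Gaussian kernel verifies Assumption~\ref{a1}. For large $x_0$ the global minimizer is near $x_0$ and there is a spurious one near $-x_0$. Both are nondegenerate, so Theorems~\ref{t2} and~\ref{t3} apply.

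\textbf{Rings, tori and trees.} A ring has $K_\G(\eta)\le\lceil1/\eta\rceil$. Tori of fixed dimension are hyperfinite, as are trees and planar graphs of bounded degree \cite{LT}. On all of these the complexity is polynomial. On a ring no knowledge of the model is needed. Take $(h,J,N_1)=(1/n,\log\log n,n^2)$ and then $(h,N_2)=(n^{-8},n^9)$. By \eqref{main1} with $\eta=J^{-2}$ and by \eqref{stage2} below, the error tends to zero in probability for every regular model.

\textbf{Hypercubes.} Subcubes and the edge-isoperimetric inequality $|\partial S|\ge|S|\log_2(n/|S|)$ give $n^{1-\eta}\le\Phi_\G(\eta)\le2n^{1-\eta}$. Every regular model is therefore sampled in $\exp(O(n^\sigma))$ iterations for some $\sigma<1$, and no single $\sigma<1$ serves all models.

\textbf{Expanders and complete graphs.} Since $|\partial S|\ge\lambda_2|S|/2$ for $|S|\le n/2$,
\begin{equation}\label{exp}
\Phi_\G(\eta)>n/2\qquad\text{whenever }\eta<\lambda/2 .
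\end{equation}
The worst-case complexity is thus exponential in $n$. On an expander of bounded degree it becomes polynomial if the agents ignore all links outside a spanning tree.

\section{Conclusion}

A network can make Langevin sampling exponentially faster than C-ULA. On vertex-transitive networks the F\o lner number determines the exponent, and good expansion removes the gain. Two questions remain open. On inhomogeneous graphs $K_\G$ can be much larger than $\Phi_\G$, and our bounds do not meet. Also, Assumption~\ref{a3} excludes posteriors with several modes of comparable mass. Theorem~\ref{t1} still applies to them, but it does not control the weights of the modes.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

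\section{Useful Lemmas}

We use the following published facts.
\begin{enumerate}
\item[(F1)] If $V$ is within $b$ of an $m$-strongly convex function, then $\pi\propto e^{-V}$ satisfies an LSI with constant $me^{-2b}$. A product measure inherits the smallest LSI constant of its factors \cite{BGL}.
\item[(F2)] An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$ \cite{BGL}.
\item[(F3)] Let $\pi\propto e^{-V}$ on $\R^p$ with $\|\nabla^2V\|\le M$. The law $\nu_t$ of $u_t=u_0-t\nabla V(u_0)+\sqrt{2t}\,\xi$ satisfies
\[
\tfrac{d}{dt}\KL(\nu_t|\pi)\le-\tfrac12\FI(\nu_t|\pi)+\tfrac12\E|\nabla V(u_t)-\nabla V(u_0)|^2 .
\]
This is the identity in the proof of \cite[Lemma 3]{VW}, followed by Young's inequality. It needs no LSI.
\item[(F4)] If this $\pi$ also satisfies an LSI with constant $\rho$, then the laws $\nu_k$ of ULA with step $s\le\rho/(4M^2)$ obey $\KL(\nu_k|\pi)\le e^{-\rho sk}\KL(\nu_0|\pi)+8spM^2/\rho$ \cite[Theorem 1]{VW}.
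\end{enumerate}
Throughout, $Q=I-\Lap/(4\Delta)$. This matrix is symmetric and stochastic, with spectrum in $[\frac12,1]$, and $D(\w)=4\langle\w,(I-Q)\w\rangle$.

\begin{lemma}\label{mom}
Under Assumption~\ref{a1}, each $g\in\{\ell(\cdot,X),U_i,F\}$ satisfies
\begin{equation}\label{growth}
\|\nabla^2g\|\le2L,\quad|\nabla g(w)|\le C(1+|w|),\quad\langle\nabla g(w),w\rangle\ge\tfrac m2|w|^2-C,\quad g(w)\ge\tfrac m4|w|^2-C .
\end{equation}
There is $h_0\le\frac1{2L}$ such that $\sup_{i,k}\E|w_i(k)|^2\le C$ for all admissible schedules with $h_k\le h_0$. Also $\max_i\E_\Pi|w_i|^2\le C$ for all $J\ge0$.
\end{lemma}
\begin{proof}
For a unit vector $u$, the function $\varphi(s)=\ell(su,X)-ms^2/2$ is within $B$ of a convex function, and $|\varphi''|\le2L$. So for $s\ge0$,
\[
\varphi'(s)\ge\varphi(s+1)-\varphi(s)-L\ge\varphi(1)-\varphi(0)-4B-L\ge-C .
\]
The radial derivative of $U_0$ is at least $-L$. Hence each $g$ has radial derivative at least $m|w|-C$, and \eqref{growth} follows.

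Put $\theta_i=1-\beta_k\deg(i)\ge\frac34$. The drift in \eqref{dula} is a convex combination of $w_i-(h_k/\theta_i)\nabla U_i(w_i)$, with weight $\theta_i$, and of the neighboring $w_j$. For small $h_0$, Jensen's inequality and \eqref{growth} give
\[
\E|w_i(k+1)|^2\le\big(\theta_i-\tfrac m2h_k\big)\E|w_i(k)|^2+\beta_k\sum_{j\sim i}\E|w_j(k)|^2+Ch_k .
\]
Thus $M_k=\max_i\E|w_i(k)|^2$ obeys $M_{k+1}\le(1-\frac m2h_k)M_k+Ch_k$ and stays bounded.

Under $\Pi$, integration by parts gives $d=\E\langle w_i,\nabla U_i(w_i)\rangle+\frac J\Delta\sum_{j\sim i}\E\langle w_i,w_i-w_j\rangle$. At an index maximizing $\E|w_i|^2$ the last sum is nonnegative, and \eqref{growth} gives the claim.
\end{proof}

The next bound is standard for regular graphs \cite{AF}.

\begin{lemma}\label{heat}
Under Assumption~\ref{a2}, for every integer $R\geq1$ all entries of $Q^R$ are at most $2/n+13\sqrt{\Lambda/R}$.
\end{lemma}
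\begin{proof}
Let $v$ be column $i$ of $Q^R$, and suppose that its maximum $M$ exceeds $2/n$. Call a vertex high if $v\ge M/2$ there, and low otherwise. There are at most $2/M<n$ high vertices. Let $\delta$ be the minimum degree.

If $\delta\ge4/M$, the maximizer has at least $\delta/2$ low neighbors, so $D(v)\ge M^2/(8\Lambda)$. Otherwise take a shortest path, of length $l$, from the maximizer to the low set. Its vertices at positions $0,3,6,\dots$ not exceeding $l-2$ have disjoint neighborhoods of high vertices. Hence $(l-1)\delta/3\le2/M$, so $\Delta l\le10\Lambda/M$. By Cauchy--Schwarz, $D(v)\ge M^2/(4\Delta l)$.

In both cases $D(v)\ge M^3/(40\Lambda)$. Since $x^R(1-x)\le1/R$ on $[0,1]$, we also have $D(v)\le4Q^R(i,i)/R\le4M/R$. Therefore $M^2\le160\Lambda/R$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{p1}

We do not need the chain to mix. It suffices to make its relative entropy per agent small, in the spirit of \cite{Hol}. The first lemma gives an LSI with an additive defect. Its proof uses Gaussian decoupling, as in \cite{BB}, on the deleted edges only.

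\begin{lemma}\label{dlsi}
If $\nu$ has a smooth positive density and $\max_i\E_\nu|w_i|^2\le C$, then
\[
\KL(\nu|\Pi)\le\frac1{2\rho}\FI(\nu|\Pi)+CJ\eta n .
\]
\end{lemma}
\begin{proof}
Choose at most $\eta\Delta n$ edges whose deletion leaves components of size at most $K=K_\G(\eta)$. For each such edge $e=\{i,j\}$, observe
\[
Y_e=\sqrt{J/\Delta}\,(w_i+w_j)+\xi_e ,
\]
with independent standard Gaussian $\xi_e$. Let $\nu_Y$ and $\Pi_Y$ be the laws of $Y=(Y_e)$ when $\w\sim\nu$ and $\w\sim\Pi$. The chain rule gives
\[
\KL(\nu|\Pi)=\KL(\nu_Y|\Pi_Y)+\E_{Y\sim\nu_Y}\KL\big(\nu(\cdot|Y)\,\big|\,\Pi(\cdot|Y)\big).
\]
Take independent $\w\sim\nu$ and $\w'\sim\Pi$. By convexity of $\KL$ and Lemma~\ref{mom}, the first term is at most $\frac J{2\Delta}\sum_e\E|w_i+w_j-w_i'-w_j'|^2\le CJ\eta n$.

Conditioning on $Y_e$ adds $\frac J{2\Delta}|w_i+w_j|^2$ and a linear term to $\En$. This cancels the cross term of $\frac J{2\Delta}|w_i-w_j|^2$. So $\Pi(\cdot|Y)$ is a product over the components, and the potential of each factor is within $BK$ of an $m$-strongly convex function. By (F1) it satisfies an LSI with constant $\rho$. The ratio $\nu(\cdot|Y)/\Pi(\cdot|Y)$ is a constant multiple of $\nu/\Pi$, so the conditional Fisher informations average to $\FI(\nu|\Pi)$.
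\end{proof}

The second lemma shows that under $\Pi$ most agents nearly minimize the population risk, although each sees only its own data.

\begin{lemma}\label{equil}
Let $a=m/(4L)$. For every sufficiently small $\theta>0$ there are $J_\theta$ and $n_\theta$ such that for $n\ge n_\theta$, with probability at least $1-e^{-c\theta^2n}$,
\[
\log\E_\Pi\exp\Big(a\sum_i\big(F(w_i)-\min F\big)\Big)\le C\theta n\qquad\text{for all }J\ge J_\theta .
\]
\end{lemma}
\begin{proof}
Translate a minimizer of $F$ to the origin, and subtract constants so that all potentials vanish there. This changes only the constants $C$ in \eqref{growth}. Now $0\le F(w)\le L|w|^2/2$ and $|w|^2\le C(1+F(w))$. Hence there are constants $C_1,R_1$ such that for all small $\theta$ the function
\[
H(w)=aF(w)+2\theta|w|^2-C_1\theta
\]
satisfies $F\ge H$ everywhere and $\ell(w,X)\ge H(w)$ for $|w|\ge R_1$. Fix a compactly supported Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,R_1)$. The functions $\psi_i=\chi\cdot(\ell(\cdot,X_i)-F)$ are independent, centered, bounded by $C$ and $C$-Lipschitz. Moreover,
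\begin{equation}\label{split}
\ell(\cdot,X_i)=\psi_i+\chi F+(1-\chi)\ell(\cdot,X_i)\ge\psi_i+H .
\end{equation}

\emph{Averaging the data.} Let $P=Q^R$, let $p$ be its largest entry, and put $Z=\sum_j\sup_u|\sum_iP(j,i)\psi_i(u)|$. For fixed $u$ the inner sum has variance at most $Cp$. If $N_\theta$ is the size of a $\theta$-net of the support of $\chi$, then $\E Z\le Cn(\theta+N_\theta\sqrt p)$. By Lemma~\ref{heat} we can choose $R$ and $n_\theta$ so that $\sqrt p\le\theta/N_\theta$. Changing one $X_i$ changes $Z$ by at most $C$. By McDiarmid's inequality, $Z\le C\theta n$ with probability at least $1-e^{-c\theta^2n}$.

On this event, for every $\w$,
\[
\sum_i\psi_i(w_i)\ge-Z-C\sum_{i,j}P(j,i)|w_i-w_j|\ge-C\theta n-AD(\w),\qquad A=CR/\theta .
\]
Here we used $x\le\theta+x^2/\theta$ and $I-P\preceq R(I-Q)$. For large $n$ we also have $U_0(w)/n\ge-\theta(1+|w|^2)$. With \eqref{split}, this gives
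\begin{equation}\label{psi}
\Psi(\w):=\sum_iU_i(w_i)-\theta|\w|^2\ge a\sum_iF(w_i)-AD(\w)-C\theta n .
\end{equation}

\emph{Gaussian comparison.} Let $\Gamma\propto\exp(-\theta|\w|^2-\frac J2D(\w))$, so that $\Pi\propto e^{-\Psi}\Gamma$. By \eqref{psi} and Jensen's inequality,
\[
\log\E_\Pi e^{a\sum_iF(w_i)}\le C\theta n+\log\E_\Gamma e^{AD}+\E_\Gamma\Psi .
\]
Diagonalizing $\Lap$ gives $\E_\Gamma e^{AD}\le(1-2A/J)^{-nd/2}$, which is at most $e^{\theta n}$ for large $J$. Since $\Gamma$ is centered, $\E_\Gamma\Psi\le L\,\E_\Gamma|\w|^2$. Let $x$ run over the eigenvalues of $\Lap/\Delta$. Using $1\le(1-x/4)^R+Rx/4$ and $p\le\theta^2$, we get for large $J$
\[
\E_\Gamma|\w|^2=\sum_x\frac d{2\theta+Jx}\le d\Big(\frac{\operatorname{tr}P}{2\theta}+\frac{nR}{4J}\Big)\le C\theta n.\qedhere
\]
\end{proof}

We now prove the theorem. Interpolate each step as in (F3), with $V=\En$, and let $\nu_t$ be the law at time $t$. Thus $\nu_{kh}$ is the law of $\w(k)$. A partial step is itself an admissible step, so Lemma~\ref{mom} applies to every $\nu_t$. We have $\|\nabla^2\En\|\le CJ$, $\E|\nabla\En|^2\le CJ^2n$ and $Jh\le\frac14$. The error term in (F3) is therefore at most $CJ^2(J^2h^2n+hn)\le CJ^3hn$. By Lemma~\ref{dlsi},
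\[
\tfrac d{dt}\KL(\nu_t|\Pi)\le-\rho\big(\KL(\nu_t|\Pi)-CJ\eta n\big)+CJ^3hn .
\]
The law $\nu_h$ is Gaussian with covariance $2hI$. Also $\E_{\nu_h}\En\le CJn$ and $\log\int e^{-\En}\le Cn$ by Lemma~\ref{mom}. Hence $\KL(\nu_h|\Pi)\le Cn(J+\log\frac1h)$. Gr\"onwall's inequality now bounds $\KL(\nu_{kh}|\Pi)/n$ by $C$ times the bracket in \eqref{main1}.

Finally, apply $\E_\nu g\le\KL(\nu|\Pi)+\log\E_\Pi e^g$ to $g=a\sum_i(F(w_i)-\min F)$, and use Lemma~\ref{equil} with $C\theta\le a\gamma$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{t2} and~\ref{t3}}\label{p2}

Fix a ball and a tolerance. By Hoeffding's inequality on a finite net, for large $n$ and with probability at least $1-e^{-cn}$, the functions $f,\nabla f,\nabla^2f$ are within that tolerance of $F,\nabla F,\nabla^2F$ on the ball. We work on this event, with the ball large enough and the tolerance small enough for the arguments below.

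For fixed $r>0$, this event and \eqref{growth} give $f(w)-f(w^*)\ge c(1+|w|^2)$ outside $B(w^*,r)$. Smoothness gives $\int e^{-n(f-f(w^*))}\ge(\pi/(nL))^{d/2}$. Therefore
\begin{equation}\label{conc}
p^*\big(B(w^*,r)\big)\ge1-e^{-cn}.
\end{equation}

Let $w^\circ$ be a local minimizer of $F$ with $\nabla^2F(w^\circ)\succ0$, possibly $w^*$ itself. Choose small $r>0$ and $\mu\in(0,L]$ so that, on our event, $\nabla^2f\succeq\mu I$ on $B(w^\circ,8r)$ and $f$ has a critical point $\hat w\in B(w^\circ,r)$.

\begin{lemma}\label{trap}
C-ULA with $h_k\le\frac1{2L}$, started in $B(w^\circ,r)$, leaves $B(w^\circ,4r)$ within $N$ steps with probability at most $Ne^{-cn}$.
\end{lemma}
\begin{proof}
Let $x_k'$ be the chain that projects onto $B(w^\circ,4r)$ before each update. It agrees with C-ULA up to and including the first exit. On this ball, $x\mapsto x-h_k\nabla f(x)$ fixes $\hat w$ and is $(1-\mu h_k)$-Lipschitz. Hence $\E|x_k'-\hat w|^2\le4r^2+2d/(\mu n)$. As a function of the noise, $x_k'$ has squared Lipschitz constant at most
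\[
\sum_{j<k}\frac{2h_j}n\prod_{j<l<k}(1-\mu h_l)\le\frac2{\mu n}.
\]
By (F2), $\PP(|x_k'-\hat w|>3r)\le e^{-cn}$. A union bound completes the proof.
\end{proof}

For $w^\circ\neq w^*$ and $5r<|w^\circ-w^*|$, Lemma~\ref{trap} and \eqref{conc} prove Theorem~\ref{t3}. From now on $w^\circ=w^*$, the step $h$ is constant, $N\geq1$ and $T=Nh$. We decrease $h_0$ if necessary.

\begin{lemma}\label{local}
If $x_0\in B(w^*,r)$ and $h\le h_0$, then $\TV(x_N,p^*)\le C\big(\sqrt{n/h}\,e^{-cT}+\sqrt h+Ne^{-cn}\big)$.
\end{lemma}
\begin{proof}
Add to $f$ a fixed nonnegative convex $C^2$ function of $|w-w^*|$ with bounded Hessian, which vanishes on $B(w^*,4r)$ and has Hessian at least $3LI$ outside $B(w^*,8r)$. The sum $\tilde f$ is $\mu$-strongly convex. Let $\tilde p\propto e^{-n\tilde f}$. Then $\tilde p\ge p^*$ on $B(w^*,4r)$, so $\TV(\tilde p,p^*)\le e^{-cn}$ by \eqref{conc}.

By Lemma~\ref{trap}, the chains for $f$ and $\tilde f$ agree for $N$ steps except with probability $Ne^{-cn}$. After one step the chain for $\tilde f$ is Gaussian with bounded mean and covariance $(2h/n)I$. Its divergence from $\tilde p$ is then at most $C(n+\log\frac1h)\le Cn/h$. Apply (F4) with $\rho=n\mu$, $M=Cn$ and $s=h/n$, and then Pinsker's inequality.
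\end{proof}

Next we compare a single agent with C-ULA through the relative entropy of paths, as in \cite{Dal}. We restart the clock at the beginning of the second stage.

\begin{lemma}\label{shadow}
Let $\beta=\frac1{4\Delta}$ and $h\le\min(h_0,\lambda/4)$, and let $x_k$ be C-ULA started at $\bar w(0)$. For each $i$ there is a Gaussian vector $z_i$, independent of $x_N$, with $\E|z_i|^2\le Ch/\lambda$ and
\[
\TV(w_i(N),x_N+z_i)\le C\Big(\frac n\lambda\sqrt{h(1+T)}+\frac n{\sqrt h}e^{-T}\Big).
\]
\end{lemma}
\begin{proof}
Put $g=\lambda/4$ and $M=I-\frac1n\one\one^\top$. Then $\|QM\|=1-g$. Write the disagreement as $M\w(k)=\mathbf z(k)+\mathbf y(k)$, where
\[
\mathbf z(k)=\sqrt{2h}\sum_{j<k}Q^{k-1-j}M\xi(j),\qquad
\mathbf y(k)=Q^kM\w(0)-h\sum_{j<k}Q^{k-1-j}M\big(\nabla U_l(w_l(j))\big)_l .
\]
The covariance of $\mathbf z(k)$ is at most $(2h/g)I$. By Lemma~\ref{mom}, $\E|\mathbf y(k)|^2\le Cn((1-g)^{2k}+h^2/g^2)$. Consequently $\sum_{k<N}\E|M\w(k)|^2\le Cn(1+T)/g$. The average follows
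\[
\bar w(k+1)=\bar w(k)-h\nabla f(\bar w(k))-h\zeta_k+\sqrt{2h}\,\bar\xi(k),\qquad|\zeta_k|^2\le\frac{4L^2}n|M\w(k)|^2 .
\]

Condition on $\w(0)$ and on all $M\xi(k)$. The vectors $\bar\xi(k)$ remain independent $\mathcal N(0,I/n)$, and $\w(k)$ is determined by $\bar w(0),\dots,\bar w(k)$. Note that $y_i(N)$ is determined at time $N-1$. Compare the sequence
\[
\bar w(1),\ \dots,\ \bar w(N-1),\ \bar w(N)+y_i(N)
\]
with $x_1,\dots,x_N$. Both have Gaussian transitions with covariance $(2h/n)I$. By the chain rule, their expected conditional divergence is at most
\[
\frac n{2h}\,\E\Big[h^2\sum_{k<N}|\zeta_k|^2+|y_i(N)|^2\Big]\le\frac{Cnh(1+T)}g+\frac{Cn^2}h\Big(e^{-2T}+\frac{h^2}{g^2}\Big).
\]
The vector $z_i=z_i(N)$ is fixed by the conditioning and is independent of $\w(0)$. Add it to the last entry of both sequences and apply Pinsker's inequality.
\end{proof}

Since $nf$ is $2nL$-smooth and $\E_{p^*}\nabla f=0$, the translate of $p^*$ by $z$ has divergence at most $nL|z|^2$ from $p^*$. So removing $z_i$ costs at most $C\sqrt{nh/\lambda}$ in total variation. Lemmas~\ref{local} and~\ref{shadow} now give
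\begin{equation}\label{stage2}
\TV(w_i(N),p^*)\le\PP\big(|\bar w(0)-w^*|>r\big)+C\Big(\frac n\lambda\sqrt{h(1+T)}+\frac n{\sqrt h}e^{-cT}+Ne^{-cn}\Big).
\end{equation}
Choose $T$ as a large multiple of $\log(n/\epsilon)$, and $h$ as a small multiple of $\epsilon^2\lambda^2/(n^2T)$. As $\lambda\ge n^{-3}$, the second term is at most $\epsilon/2$ when $n$ is large and $\epsilon\ge e^{-c'n}$ for a small $c'$. This gives the stated $N_2$.

It remains to bound the first term. Assumption~\ref{a3} and \eqref{growth} give $F(w)-F(w^*)\ge c|w-w^*|^2$. With the parameters described after Theorem~\ref{t1}, the first stage therefore ends with $\E|\bar w-w^*|^2\le C\gamma$. For part (a), take $C\gamma\le\epsilon r^2/2$ and use Markov's inequality.

For part (b), take $C\gamma\le r^2/4$ and replace $K_\G(\eta)$ by its supremum over the family. Then $h,J,N_1$ are constants. The drift map in \eqref{dula} is $2$-Lipschitz, so at the end of the first stage $\bar w$ is a $(C/\sqrt n)$-Lipschitz function of the noise. By (F2), the first term of \eqref{stage2} is at most $e^{-cn}$. \hfill$\blacksquare$

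\section{Proof of Theorem~\ref{t4}}\label{p4}

An arbitrary schedule has no invariant measure, so a bottleneck argument is not available. We instead place the global minimum in a narrow well and follow the set of agents inside it. If the recent coupling was weak, the agents fluctuate too much to stay in the well. If it was strong, expansion dilutes the pull of the few agents that are there.

\subsection{The model}

Fix a smooth nonincreasing $\chi$ with $\chi(s)=12(1-s^2)$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Let $M=\sup|\chi'|\ge12$. For a unit vector $u\in\R^d$ put
\[
b(w)=\chi(|w-3u|),\qquad F_0(w)=\tfrac12|w|^2-b(w),\qquad\mathcal B=B(3u,1).
\]
We have $F_0(3u)=-7.5$, while $F_0(w)\ge-7$ when $|w-3u|\ge\frac12$. On $B(3u,\frac12)$ the Hessian is $25I$. So $F_0$ has a unique, nondegenerate global minimizer $w^*$, in the interior of $\mathcal B$.

Take a standard Gaussian prior and Bernoulli observations with $p(1|w)=\exp(F_0(w^*)-F_0(w))$, generated under $w^*$. Then $X_i=1$ almost surely, the model is regular, and
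\[
\nabla U_i(w)=aw-\nabla b(w),\qquad a=1+\tfrac1n\le\tfrac32 .
\]
By \eqref{conc}, $p^*(\mathcal B)\ge0.99$ for large $n$.

Choose an absolute constant $\theta\le\frac1{4M}$ so small that
\[
q:=4\exp\Big(-\frac1{32M^2\theta}\Big)\le\frac\theta{4e}.
\]
Choose an even integer $R$ with $(1-\eta^2/8)^{R/2}\le\theta/8$. Finally choose $d$ so that
\begin{equation}\label{dim}
\operatorname{vol}B(0,M+4)\cdot\big(2\pi\theta e^{-3R}\big)^{-d/2}\le q .
\end{equation}
This is possible because the volume of a ball of fixed radius decays superexponentially in $d$. The model depends only on $\eta$.

Write $\Phi=\Phi_\G(\eta)$, $c_0=\theta/16$ and $s=\lfloor c_0\Phi\rfloor$. The theorem is trivial if $s=0$, so assume $s\ge1$.

\subsection{Thin sets}

Call a vertex set \emph{thin} if each of its subsets $S$ satisfies $\one_S^\top Q^R\one_S\le\theta|S|$. Small sets are thin, by a truncation argument of the type used in \cite{GMT}.

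\begin{lemma}\label{thin}
If $|S|\le s$, then $\one_S^\top Q^R\one_S\le\theta|S|/4$.
\end{lemma}
\begin{proof}
Let $S\ne\emptyset$ and $t=|S|/\Phi$. Suppose that $v\ge0$ has sum $|S|$, and put $g=(v-t)_+$. The support of $g$ has fewer than $\Phi$ vertices. Integrating over the level sets of $g^2$ and using Cauchy--Schwarz,
\[
\eta\Delta|g|^2\le\sum_{\text{edges }\{i,j\}}|g_i^2-g_j^2|\le\sqrt{g^\top\Lap g}\,\sqrt{2\Delta}\,|g| .
\]
Since $v^\top\Lap v\ge g^\top\Lap g$ and $|g|^2\ge|v|^2-2t|S|$,
\[
|Qv|^2\le v^\top Qv\le|v|^2-\tfrac{\eta^2}8\big(|v|^2-2t|S|\big).
\]
Iterating $R/2$ times from $v=\one_S$ gives $\one_S^\top Q^R\one_S\le(\theta/8+2t)|S|\le\theta|S|/4$.
\end{proof}

Let $I_k=\{i:w_i(k)\in\mathcal B\}$, and let $E_k$ be the event that $I_0,\dots,I_{k-1}$ are all thin.

\begin{lemma}\label{sparse}
For every $k$ and every thin set $S$, $\PP(S\subseteq I_k,\,E_k)\le q^{|S|}$.
\end{lemma}
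\begin{proof}
We use induction on $k$. The cases $S=\emptyset$ and $k=0$ are clear, since $I_0=\emptyset$. Suppose the claim holds before time $k$. On $E_k$ every subset of an earlier $I_j$ is thin, so
\begin{equation}\label{ind}
\PP(S'\subseteq I_j,\,E_k)\le q^{|S'|}\qquad\text{for all }j<k\text{ and all vertex sets }S' .
\end{equation}

The linear part of step $l$ is $(1-ah_l)(I-t_l(I-Q))$, where $t_l=4\Delta\beta_l/(1-ah_l)\le\frac85$. For $j<k$ define
\[
c_j=\prod_{j<l<k}(1-ah_l),\qquad\omega_j=h_jc_j,\qquad P_j=\prod_{j<l<k}\big(I-t_l(I-Q)\big),\qquad\tau_j=\sum_{j<l<k}t_l .
\]
Telescoping gives $c_j=1-a\sum_{l>j}\omega_l$ and $a\sum_j\omega_j\le1$. Each $P_j$ is symmetric and stochastic. Since $e^{-3x}\le1-x\le e^{-x}$ on $[0,\frac45]$ and $e^{-2x}\le1-x$ on $[0,\frac12]$,
\[
e^{-3\tau_j}I\preceq P_j^2\preceq Q^{\tau_j}.
\]
Unrolling \eqref{dula} gives $\w(k)=\mathbf y+\mathbf z$, where $\mathbf y$ collects the terms in $\nabla b$ and $\mathbf z$ is a centered Gaussian vector with covariance $\Sigma\otimes I_d$. They satisfy
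\begin{equation}\label{yz}
|y_i|\le M\sum_j\omega_j(P_j\one_{I_j})_i\le M,\qquad\Sigma=2\sum_j\omega_jc_jP_j^2 .
\end{equation}
Call $j$ \emph{recent} if $\tau_j<R$, and \emph{old} otherwise. The recent indices form a final segment. Let $\omega$ be the sum of $\omega_j$ over them.

\emph{Case 1: $\omega\ge\theta$.} We have $\sum_{j\text{ recent}}\omega_jc_j\ge\omega-a\omega^2/2\ge\omega/2$, so $\Sigma\succeq\theta e^{-3R}I$. The density of $(z_i)_{i\in S}$ is thus at most $(2\pi\theta e^{-3R})^{-d|S|/2}$. If $i\in I_k$, then $|z_i|\le M+4$. The claim follows from \eqref{dim}.

\emph{Case 2: $\omega<\theta$.} If $i\in I_k$, then $\langle w_i(k),u\rangle\ge2$, so $\langle z_i,u\rangle\ge1$ or $|y_i|\ge1$. If $S\subseteq I_k$, one of these alternatives holds throughout some $A\subseteq S$ of size $t=\lceil|S|/2\rceil$. Fix such a set $A$.

We have $\Sigma\preceq2\theta I+2Q^R$. Since $S$ is thin, $\sum_{i\in A}\langle z_i,u\rangle$ has variance at most $4\theta t$. The first alternative therefore has probability at most $e^{-t/(8\theta)}$.

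Under the second alternative, \eqref{yz} gives $\sum_j\omega_j\langle P_j\one_A,\one_{I_j}\rangle\ge t/M$. The recent indices contribute at most $\theta t\le t/(4M)$. For old $j$ we have $|P_j\one_A|^2\le\theta t$, so the entries of $P_j\one_A$ larger than $\kappa=4M\theta$ sum to at most $t/(4M)$. Let $v_j$ be $P_j\one_A$ with these entries set to zero, and put $Z_j=\langle v_j,\one_{I_j}\rangle$. Then
\[
\sum_{j\text{ old}}\omega_jZ_j\ge\frac t{2M}.
\]
Write $e^{Z_j/\kappa}=\prod_x\big(1+(e^{v_j(x)/\kappa}-1)\one_{I_j}(x)\big)$, expand the product, and apply \eqref{ind} to each term. As $v_j(x)\le\kappa$,
\[
\E\big[e^{Z_j/\kappa};E_k\big]\le\prod_x\big(1+2qv_j(x)/\kappa\big)\le e^{2qt/\kappa}.
\]
By convexity and $\sum_j\omega_j\le1$, the same bound holds with $\sum_{j\text{ old}}\omega_jZ_j$ in place of $Z_j$. Since $q\le\frac1{8M}$, Markov's inequality bounds the probability of the second alternative together with $E_k$ by
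\[
\exp\Big(-\frac t\kappa\Big(\frac1{2M}-2q\Big)\Big)\le\exp\Big(-\frac t{16M^2\theta}\Big).
\]
Summing over $A$ and both alternatives gives at most $2^{|S|+1}\exp(-|S|/(32M^2\theta))\le q^{|S|}$.
\end{proof}

\subsection{The occupied set stays thin}

Define a random vertex set independently of the algorithm. Start from a uniform vertex. Then repeat the following $s-1$ times: pick a uniform vertex $x$ of the current set, and add a vertex drawn from $Q^R(x,\cdot)$. Call the result $W$. It is thin by Lemma~\ref{thin}, so Lemma~\ref{sparse} gives
\begin{equation}\label{wit}
\PP(|W|=s,\ W\subseteq I_k,\ E_k)\le q^s .
\end{equation}

Now fix a set $I$ that is not thin, and take a minimal $S\subseteq I$ with $\one_S^\top Q^R\one_S>\theta|S|$. By minimality, $\sum_{y\in S}Q^R(x,y)\ge\theta/2$ for every $x\in S$. While the growing set lies in $S$, the next draw therefore lands in $S$ with probability at least $\theta/2$. By Lemma~\ref{thin}, it lands in the current set with probability at most $\theta/4$. Hence $\PP(|W|=s,\ W\subseteq I)\ge(\theta/4)^s/n$. Comparing with \eqref{wit},
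\[
\PP(I_k\text{ is not thin},\ E_k)\le n(4q/\theta)^s\le ne^{-s}.
\]
It follows that $\PP(E_k^c)\le kne^{-s}$. Singletons are thin, so
\[
\PP(w_i(k)\in\mathcal B)\le q+kne^{-s}\le0.01+3kn\,e^{-c_0\Phi}.
\]
Since $p^*(\mathcal B)\ge0.99$, the theorem follows. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{p5}

\begin{lemma}\label{tile}
Every graph satisfies $\Phi_\G(\eta)\le K_\G(\eta/2)$. A connected vertex-transitive graph also satisfies $K_\G(\eta)\le\Phi_\G(\eta)$ and $K_\G(\eta)\le60\,n\sqrt{2\lambda_2}/\eta^2$.
\end{lemma}
\begin{proof}
After deleting at most $\eta\Delta n/2$ edges, the boundaries of the components have total size at most $\eta\Delta n$. So some component $S$ has $|\partial S|\le\eta\Delta|S|$. This is the first bound.

For the second we use the standard tiling by random translates. Let $S$ attain $\Phi_\G(\eta)$. Draw independent uniform automorphisms $g_1,g_2,\dots$, and assign each vertex to the first $g_tS$ that contains it. An edge $e$ is cut exactly when the first translate meeting it contains just one endpoint. A translate meets $e$ with probability at least $|S|/n$, so $e$ is cut with probability at most $\PP(e\in\partial(g_1S))\,n/|S|$. The expected number of cut edges is thus at most $n|\partial S|/|S|\le\eta\Delta n$.

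For the third, put $\delta=\sqrt{2\lambda_2}\geq1/n$. We may assume $\delta\le\eta$, since $K_\G\le n$. Let $\psi_i$ be the normalized projection of the $i$-th coordinate vector onto the $\lambda_2$-eigenspace. By transitivity these projections have equal lengths, and automorphisms permute the $\psi_i$ isometrically. We have $\sum_i\psi_i=0$ and $\sum_{j\sim i}|\psi_i-\psi_j|^2=2\lambda_2$. So neighbors are at distance at most $\delta$, and each $\psi_i$ is at distance more than $1$ from some $\psi_j$.

Let $r\ge\delta$. A path from $i$ to such a $j$ contains, for each integer $l\ge0$ with $4lr\le1$, a vertex whose distance from $\psi_i$ lies in $[4lr,4lr+r]$. The balls of radius $r$ around these points are disjoint and contain equally many vertices. Hence, for all $r\geq0$,
\[
\#\{j:|\psi_j-\psi_i|\le r\}\le4n(r+\delta).
\]
Partition the vertices by $t=\lfloor\eta/\delta\rfloor$ independent random hyperplanes through the origin, as in \cite{GW}. One hyperplane separates unit vectors at distance $r$ with probability between $r/\pi$ and $r/2$. The expected number of cut edges is therefore at most $\eta\Delta n/4$. The expected size of the class of $i$ is at most
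\[
\sum_je^{-t|\psi_j-\psi_i|/\pi}\le4n\Big(\frac\pi t+\delta\Big)\le\frac{30n\delta}\eta .
\]
Delete also every edge at a vertex whose class has more than $60n\delta/\eta^2$ elements. By Markov's inequality, this removes at most $\eta\Delta n/2$ further edges on average. Some outcome therefore deletes at most $\eta\Delta n$ edges in total.
\end{proof}

Vertex-transitive graphs satisfy Assumption~\ref{a2} with $\Lambda=1$. The upper bound in the corollary follows from Theorem~\ref{t2}(a) with $\epsilon=\frac12$, together with $K_\G\le\Phi_\G$ and $\lambda\ge n^{-3}$. The lower bound follows from Theorem~\ref{t4}. These two bounds give (i) and (ii).

For (iii), if $\lambda_2\to0$, then Lemma~\ref{tile} gives $\Phi_\G(\eta)=o(n)$ for every $\eta$. Otherwise, since the degrees are bounded, $\lambda$ is bounded below along a subsequence. Along it, \eqref{exp} gives $\Phi_\G(\eta)>n/2$ for a fixed small $\eta$. \hfill$\blacksquare$

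\end{document}
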